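# Two-Sample Testing with Efficient Denoisers: Blind Pairs Exist If and Only If One-Way Functions Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two distributions are equal exactly when their Bayes denoisers are, and the gap between the cross risks of these denoisers integrates along the noise path to a Jeffreys divergence. Path-based two-sample tests rest on these facts, but they run on networks of bounded size. We ask whether well-trained efficient denoisers must still reveal every efficiently detectable difference. In the model of polynomial-size circuits, we show that the answer is decided by the existence of one-way functions.

If one-way functions exist, we construct two efficiently samplable distributions on the hypercube that an efficient classifier separates with exponentially small error, even at signal-to-noise ratio 2. Yet for every polynomial size $S$ they share a single denoiser, polynomially larger than $S$, that no network of size $S$ can outperform or correct on either distribution by more than a prescribed inverse polynomial. With polynomially many training samples, $\ell_1$-regularised fine-tuning of this denoiser returns the same model for both populations, and the test has vanishing power.

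If one-way functions do not exist, then for every efficiently samplable pair and infinitely many input lengths, any denoisers with this optimality property for a large enough polynomial $S$ detect an inverse-polynomial difference between the smoothed laws from polynomially many held-out samples. The obstruction lies in the denoising objective: at the population level, likelihood-based fine-tuning with the same penalty retains the signal.

## 1 Introduction

Diffusion models and stochastic interpolants represent a distribution by its denoisers, one for each level of Gaussian noise (Song et al., 2021; Albergo et al., 2025). This representation is increasingly used for inference. English et al. (2026a) fit one denoiser to each of two samples and test equality of the populations by comparing held-out denoising errors along the noise path. They prove that the Bayes denoisers agree only under the null, that the population signal is a Jeffreys divergence, and that the test is consistent when the fields are learned accurately.

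Accuracy is a strong requirement, since the Bayes denoiser of a distribution that is easy to sample may be intractable (Montanari and Vu, 2025). It also seems unnecessary, since the experiments of English et al. (2026a) obtain high power from visibly imperfect models. Those authors point out that the test fails if the two networks settle on the same wrong answer, and they expect stronger models, such as fine-tuned pretrained ones, to improve power. This raises a basic question. *Suppose that a small classifier can tell two populations apart. Must sufficiently good efficient denoisers for them differ?*

There is good reason to expect so. The denoisers may be far larger than the classifier, and they act at every noise level, which removes the familiar blindness of score matching to mixture weights. Known hardness results do not settle the question, because two inaccurate denoisers can still be very different from each other.

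We show that the answer is negative if and only if one-way functions exist. We call a denoiser *stationary* if no circuit of a given size can predict its residual. Such a denoiser is essentially at least as good as every network of that size. We call two populations *blind* if their smoothed laws are noticeably different but they share a polynomial-size stationary denoiser at every polynomial size.

The mechanism is as follows. For an unbounded observer, evidence about the population accumulates gradually as the noise decreases, and each increment appears as a difference between the two denoisers. For an efficient observer, the evidence can arrive all at once, when a search problem becomes feasible. Before that moment the population label does not help to denoise, and afterwards it is already known. We prove this for all efficient networks, without knowing when the search becomes feasible for any of them.

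Our contributions are the following. **(i)** From an arbitrary one-way function we construct an efficiently samplable blind pair that an efficient classifier separates almost perfectly (Theorem 7). **(ii)** We prove a converse: without one-way functions, stationary denoisers give a powerful test on every efficiently samplable pair with noticeably different smoothed laws, for infinitely many input lengths (Theorem 8). Together these give the equivalence (Corollary 9). **(iii)** We show that on the blind pair, regularised fine-tuning of the shared denoiser makes the test statistic vanish identically (Corollary 10), while likelihood-based fine-tuning retains a population signal (Proposition 11).

## 2 Preliminaries

### 2.1 Gaussian Channels and Denoising Risk

Each half of the interpolant of English et al. (2026a) is a channel $a_sx+\sigma_sz$ with $z\sim\mathcal N(0,\mathbb I_d)$. We divide by $\sigma_s$ and index the path by the signal-to-noise ratio $t=a_s^2/\sigma_s^2$, so that
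$$y_t=\sqrt t\,x+z,\qquad 0\le t\le T .$$
Their Jeffreys weight becomes $w^{\rm den}_{\rm J}(s)\,ds=dt/2$.

The populations $\rho_0,\rho_1$ are supported on $\{\pm1\}^d$. We write $\mathbb E_\ell$ for expectation with $x\sim\rho_\ell$, and $\zeta_t^\ell$ for the corresponding law of $y_t$. A *denoiser* is a map $f(t,y)\in[-1,1]^d$, and its risk is
$$\mathcal R_\ell(f)=\frac12\int_0^T\mathbb E_\ell|x-f(t,y_t)|^2\,dt .$$
The risk is minimised by the Bayes denoiser $\eta^\ell(t,y)=\mathbb E_\ell[x\mid y_t=y]$.

We may realise $y_t=Y_t/\sqrt t$, where $Y_t=tx+B_t$ and $B$ is a Brownian motion. In its own filtration, $Y$ is a diffusion with drift $\eta^\ell$. Let $q_f$ be the law of $Y_T/\sqrt T$ when this drift is replaced by $f$. Girsanov's theorem and data processing give the standard bound
$$\mathrm{KL}(\zeta^\ell_T\,\|\,q_f)\le \mathcal R_\ell(f)-\mathcal R_\ell(\eta^\ell).\tag{1}$$

### 2.2 Path-Based Two-Sample Testing

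Given fitted denoisers $f_0,f_1$, a held-out observation $x$ receives the score
$$\frac T2\Big(|x-f_1(t,y_t)|^2-|x-f_0(t,y_t)|^2\Big),$$
averaged over any number of independent draws of $t\sim{\rm Unif}[0,T]$ and $z$. The statistic is the difference between the mean scores of the two groups. The test rejects when its two-sided permutation $p$-value, computed from $R\ge1/\kappa-1$ random relabellings with ties counted against rejection, is at most the level $\kappa$. The mean of the statistic is
$$\mathcal T(f_0,f_1)=\big[\mathcal R_0(f_1)-\mathcal R_0(f_0)\big]+\big[\mathcal R_1(f_0)-\mathcal R_1(f_1)\big].$$
For the Bayes denoisers this equals the Jeffreys divergence (Verdú, 2010; English et al., 2026a),
$$\mathcal J_T=\mathrm{KL}(\zeta_T^0\|\zeta_T^1)+\mathrm{KL}(\zeta_T^1\|\zeta_T^0).$$

### 2.3 Efficient Computation

All objects are indexed by a parameter $n$, and $d$ and $T$ are polynomially bounded in $n$. Algorithms are non-uniform Boolean circuits, with size measured in wires. A pair is *samplable* if each population is the output of a randomised circuit of polynomial size.

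We write $\mathrm{negl}$ for a quantity that is eventually smaller in absolute value than every inverse polynomial, uniformly over all circuits obeying a given polynomial size bound. A *one-way function* is a polynomial-size family $F:\{0,1\}^n\to\{0,1\}^{{\rm poly}(n)}$ such that, for uniform $r$, every polynomial-size circuit finds a preimage of $F(r)$ with probability $\mathrm{negl}$.

A denoiser circuit reads $\sqrt t$ and $y$, truncated at $\pm2^n$ and rounded to $n$ binary places, and outputs numbers with $n$ binary places. Rounded Gaussian and uniform variables can be simulated to negligible total variation error. We absorb these errors, and those from rounding outputs, into $\mathrm{negl}$.

We use three published results.

**(GL)** (Goldreich and Levin, 1989.) Let $H_w(\xi)$, for $\xi\in\{0,1\}^n$, be the mean output of a randomised circuit of size $s$ with input $(w,\xi)$ and values in $[-b,b]$. Put $\widehat H_w(r)=\mathbb E_\xi[(-1)^{\langle \xi,r\rangle}H_w(\xi)]$. There is a circuit of size $s\cdot{\rm poly}(n,|w|,b/\theta)$ that, on every input $w$, outputs a list containing all $r$ with $|\widehat H_w(r)|\ge\theta$. This is the usual randomised algorithm, with its failure probability reduced below $2^{-|w|}$ and its coins then fixed.

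**(IL)** (Impagliazzo and Luby, 1989.) Suppose one-way functions do not exist. For every polynomial-size family $G$ with uniform input $U$, and every inverse polynomial $\nu$, there is a randomised polynomial-size family $\mathrm{Inv}$ such that, for infinitely many $n$, the laws of $(U,G(U))$ and $(\mathrm{Inv}(G(U)),G(U))$ are within $\nu$ in total variation.

**(Pol)** (Arıkan, 2009; Guruswami and Xia, 2015.) Let $W$ be a symmetric binary-input channel with capacity $I(W)$ in bits and Bhattacharyya coefficient $Z(W)=\int\sqrt{W(\cdot|0)W(\cdot|1)}$. Let $W^+$ send a bit $v$ twice through $W$, and let $W^-$ send $u$ and $u\oplus v$ for a uniform bit $u$. Both channels are symmetric, and
$$I(W^+)+I(W^-)=2I(W),\qquad \log_2\frac{2}{1+Z(W)}\le I(W)\le\sqrt{1-Z(W)^2}.$$
With $\phi(W)=\sqrt{Z(W)(1-Z(W))}$, there is an absolute constant $\Lambda<1$ such that $\phi(W^+)+\phi(W^-)\le2\Lambda\,\phi(W)$. These statements pass from finite to continuous outputs by refining quantisations.

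## 3 Path Invariance under Bounded Computation

### 3.1 Stationary Denoisers

An *adapter* for $f$ is a circuit $g$ that maps $(t,y,f(t,y))$ into $[-1,1]^d$.

**Definition.** A denoiser $f$ is *$(S,\varepsilon)$-stationary* for $\rho_\ell$ if every adapter $g$ of size at most $S$ satisfies
$$\left|\int_0^T\mathbb E_\ell\big\langle x-f(t,y_t),\;g(t,y_t,f(t,y_t))\big\rangle\,dt\right|\le\varepsilon .$$

The integral is minus the derivative of the risk in the direction $g$. With unrestricted adapters and $\varepsilon=0$, only the Bayes denoiser is stationary. For a single population, a stationary denoiser of size $S\cdot{\rm poly}(n,1/\varepsilon)$ always exists, by the standard boosting argument (Trevisan et al., 2009; Hébert-Johnson et al., 2018).

**Lemma 1 (Stationary denoisers are competitive).** *If $f$ is $(S,\varepsilon)$-stationary for $\rho_\ell$, then $\mathcal R_\ell(f)\le\mathcal R_\ell(h)+2\varepsilon$ for every denoiser $h$ of size at most $S-Cdn$, where $C$ is an absolute constant.*

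*Proof.* The map $(h-f)/2$ is an adapter of size at most $S$. Expanding the square gives
$$\mathcal R_\ell(h)\ge\mathcal R_\ell(f)-\int_0^T\mathbb E_\ell\langle x-f,h-f\rangle\,dt\ge\mathcal R_\ell(f)-2\varepsilon.\qquad\blacksquare$$

### 3.2 A Threshold Code for the Gaussian Channel

We first make the noise path reveal a string one bit at a time, within a bounded range of signal-to-noise ratios.

**Lemma 2 (Threshold code).** *Let $m\ge n$ be polynomially bounded, and let $1\le\tau<\tau'\le2$ with $\tau'-\tau=1/m$. There is a randomised encoder $\mathrm{Enc}:\{0,1\}\to\{\pm1\}^L$ of size ${\rm poly}(m)$ for which $y_t=\sqrt t\,\mathrm{Enc}(v)+z$ has the following properties when $n$ is large.*

**(i)** *For $t\le\tau$, the laws of $y_t$ under $v=0$ and $v=1$ are within $2^{-n}$ in total variation.*

**(ii)** *For $\tau'\le t\le T$, a polynomial-size circuit recovers $v$ from $(t,y_t)$ with error probability at most $2^{-n}$.*

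*Proof.* We polarise two nearby channels in opposite directions and then amplify the gap.

Let $W_t$ be the channel $v\mapsto\sqrt t(-1)^v+z$. The derivative of $I(W_t)$ is a constant multiple of the minimum mean-square error (Guo et al., 2005), which is bounded below on $[1,2]$. Hence $I(W_{\tau'})-I(W_\tau)\ge c_0/m$ for an absolute constant $c_0\in(0,1]$. Put $\delta=(c_0/4m)^2$.

For $\pi\in\{+,-\}^k$, let $W^\pi$ be the result of applying the operations listed in $\pi$. It consists of a randomised encoder, which does not depend on $W$, followed by $2^k$ uses of $W$. For uniform $\pi$, (Pol) gives
$$\mathbb E_\pi\big[I(W_{\tau'}^\pi)-I(W_\tau^\pi)\big]\ge c_0/m,\qquad \mathbb E_\pi\,\phi(W_t^\pi)\le\Lambda^k .$$
By Markov's inequality, we can choose $k=O(\log m)$ so that, outside a fraction $\delta$ of the sequences $\pi$, both $Z(W^\pi_\tau)$ and $Z(W^\pi_{\tau'})$ lie in $[0,\delta]\cup[1-\delta,1]$.

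If $Z(W_{\tau'}^\pi)\ge1-\delta$ or $Z(W_\tau^\pi)\le\delta$, then the capacity bounds in (Pol) give $I(W^\pi_{\tau'})-I(W^\pi_\tau)\le2\sqrt\delta$. Since $\delta+2\sqrt\delta<c_0/m$, some $\pi$ must therefore satisfy
$$Z(W^\pi_{\tau'})\le\delta,\qquad Z(W^\pi_\tau)\ge1-\delta .$$

Fix this $\pi$. To encode $v$, split it into $n$ uniform shares with sum $v$ modulo 2, and encode each share $n$ times independently with the encoder of $\pi$. Thus $L=n^22^k$.

Bhattacharyya coefficients multiply under repetition. At ratio $\tau$, the observation of one share has coefficient at least $1-n\delta$, so its two laws are within $\sqrt{2n\delta}\le\frac12$ in total variation. Total variation multiplies under this sharing (Sahai and Vadhan, 2003), which gives the bound $2^{-n}$. Lowering $t$ degrades the channel, so (i) follows.

For $t\ge\tau'$, each share has coefficient at most $\delta^n\le16^{-n}$. Its two likelihoods are computed by recursion along $\pi$, using only sums and products of positive numbers. A polynomial-size circuit therefore obtains their ratio within a factor of 2, unless an input is truncated, which has doubly exponentially small probability. The resulting decision has error $O(16^{-n})$, and a union bound over the shares proves (ii). $\blacksquare$

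### 3.3 The Two Populations

Throughout Sections 3.3–3.5, $F$ is a one-way function and $T\ge2$. Draw $r,\xi\in\{0,1\}^n$ and $A\in\{0,1\}^{2n\times n}$ uniformly and independently. With arithmetic modulo 2, set
$$V=\big(\xi,\;e,\;A,\;F(r),\;Ar\big)\in\{0,1\}^m,\qquad e=\langle\xi,r\rangle\oplus\ell .$$
The label $\ell$ enters only through the bit $e$.

Let $\tau_j=1+j/m$, and let $\mathrm{Enc}_j$ be the code of Lemma 2 with thresholds $\tau_{j-1}$ and $\tau_j$. For any string $V\in\{0,1\}^m$ put
$$x(V)=\big(\mathrm{Enc}_1(V_1),\dots,\mathrm{Enc}_m(V_m)\big),$$
with independent coins in each block. The population $\rho_\ell$ is the law of $x(V)$ under label $\ell$. The pair is samplable and does not depend on $T$.

We divide the path into the windows $\mathcal I_0=[0,\tau_1)$, $\mathcal I_j=[\tau_j,\tau_{j+1})$ for $0<j<m$, and $\mathcal I_m=[2,T]$. Write $V_{\le j}$ for the first $\min(j,m)$ bits of $V$. For $t\in\mathcal I_j$, this prefix can be decoded from $y_t$ with error probability at most $m2^{-n}$.

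**Lemma 3 (Separation).** *A polynomial-size circuit recovers $\ell$ from $y_2$ with error probability at most $(m+1)2^{-n}$ under each population. Moreover, $\mathcal J_T\ge n$ for large $n$.*

*Proof.* Decode $V$ and solve the linear system for $r$. The solution is unique except with probability $2^{-n}$. Output $e\oplus\langle\xi,r\rangle$. Applying data processing to this output bounds each Kullback–Leibler divergence below by $(1-o(1))\,n\log2$. $\blacksquare$

Adding noise to $x$ and fixing the best value of that noise gives a classifier for clean data with at most twice this error.

The denoising residual involves all of $x$, and hence all of $V$. The next lemma shows that, on average, it depends on only two bits beyond those already decodable.

**Lemma 4 (Locality).** *Let $t\in\mathcal I_j$, and let $\psi=\langle x-h(y_t),g(y_t)\rangle$ for measurable maps $h,g$ into $[-1,1]^d$. If $v_{\le j+2}=v'_{\le j+2}$, then*
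$$\mathbb E[\psi\mid x=x(v)]-\mathbb E[\psi\mid x=x(v')]=\mathrm{negl},$$
*uniformly in $t,h,g,v,v'$. Here the conditioning means that $x$ is a random encoding of the given string.*

*Proof.* We replace $x$ by an increment of the path. Assume $j+2<m$, since otherwise $v=v'$. Let $t'=t+1/m\le\tau_{j+2}$, and define
$$\psi'=\big\langle m(Y_{t'}-Y_t)-h(y_t),\,g(y_t)\big\rangle=\psi+m\langle B_{t'}-B_t,\,g(y_t)\rangle .$$
Then $\psi'$ has the same mean as $\psi$, and its second moment is at most $4d^2+md$.

By Lemma 2(i), the laws of $Y_{t'}$ under $v$ and $v'$ are within $m2^{-n}$ in total variation. Given $Y_{t'}$, the variable $Y_t$ is drawn from a Brownian bridge that does not depend on $x$. The same bound therefore holds for the pair $(Y_t,Y_{t'})$. By the Cauchy–Schwarz inequality, the two means differ by at most $2\sqrt{(4d^2+md)\,m\,2^{-n}}$. $\blacksquare$

### 3.4 Recovering the Label without Errors

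Call the window $j$ *late* if $V_{\le j}$ contains all of $(\xi,e,A,F(r))$, and *early* otherwise. For a late window,
$$V_{\le j}=(\xi,e,w_j),\qquad w_j=(A,F(r),A_ir),$$
where $A_i$ consists of the first $i$ rows of $A$ for some $0\le i\le2n$. A string $r'$ is *consistent* with $w_j$ if $F(r')=F(r)$ and $A_ir'=A_ir$. Consistency can be checked from $w_j$.

Since $F$ need not be injective, a consistent string need not equal $r$. The following hashing argument, in the style of Håstad et al. (1999), shows that an efficient algorithm never notices this.

**Lemma 5 (Computational uniqueness).** *For every late $j$, a polynomial-size circuit with input $w_j$ outputs a consistent $r'\ne r$ with probability $\mathrm{negl}$.*

*Proof.* Either there are enough parities to isolate $r$, or there are so few that they can be guessed. Fix a polynomial $K$. Condition on $F(r)$, and let $M$ be the number of its preimages.

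If $2^i\ge KM$, a consistent $r'\ne r$ exists with probability at most $M2^{-i}\le1/K$.

Suppose $2^i<KM$. Let $p(A,u)$ be the fraction of preimages $r'$ with $A_ir'=u$. This is the conditional law of $A_ir$ given $A$, and
$$\mathbb E\,p(A,A_ir)\le M^{-1}+2^{-i}\le(K+1)2^{-i}.$$
By Markov's inequality, $p(A,A_ir)\le K(K+1)2^{-i}$ except with probability $1/K$. The probability that the circuit finds any preimage is therefore at most $1/K$ plus $K(K+1)$ times the probability that it does so when $A_ir$ is replaced by a uniform string.

After this replacement, its input can be generated from $F(r)$ alone. Averaging over $F(r)$ gives the overall bound $1/K+K(K+1)\,\mathrm{negl}$. Since $K$ is an arbitrary polynomial, the claim follows. $\blacksquare$

The next lemma is the central step. Wherever the label affects a residual correlation, the secret can be recovered.

**Lemma 6 (Recover or ignore).** *Fix $j$, and let $t$ be uniform on $\mathcal I_j$. Let $\psi=\langle x-h(t,y_t),g(t,y_t)\rangle$, where $h$ and $g$ are circuits with values in $[-1,1]^d$ and polynomial total size $s$. Let $\theta$ be an inverse polynomial.*

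*There is a circuit $D$ of size $s\cdot{\rm poly}(n,T/\theta)$ that maps $w_j$ either to a consistent string or to the abstention symbol $\bot$, with $D\equiv\bot$ for early $j$, such that every event $\mathcal E$ determined by $(A,r)$ satisfies*
$$\Big|\mathbb E_0\big[\psi\,\mathbf 1_{\mathcal E}\mathbf 1_{\{D=\bot\}}\big]-\mathbb E_1\big[\psi\,\mathbf 1_{\mathcal E}\mathbf 1_{\{D=\bot\}}\big]\Big|\le\theta+\mathrm{negl}.$$

*Proof.* We identify the effect of the label with a Fourier coefficient at $r$.

Consider the randomised circuit that pads a prefix with zeros, encodes it, draws $t$ and $y_t$, and outputs $\psi$. Let $G$ be its mean output. By Lemma 4,
$$\mathbb E_\ell[\psi\mid \xi,A,r]=G(V_{\le j+2})+\mathrm{negl}.$$

For late $j$, let $w^+$ extend $w_j$ by the next two parities, or by as many as remain. For early $j$, let $w^+=(A,F(r),A_1r)$. In both cases $w^+$ is a function of $(A,r)$, and $V_{\le j+2}$ is a prefix of $(\xi,e,w^+)$. We may thus regard $G$ as a function of $(\xi,e,w^+)$ and set
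$$H_{w^+}(\xi)=G(\xi,0,w^+)-G(\xi,1,w^+).$$
Given $(A,r)$, the vector $\xi$ is uniform and $e=\langle\xi,r\rangle\oplus\ell$. Hence
$$\mathbb E_0[\psi\mid A,r]-\mathbb E_1[\psi\mid A,r]=\widehat H_{w^+}(r)+\mathrm{negl}.\tag{2}$$
The law of $(A,r)$ is the same under both labels.

For late $j$, let $D$ run (GL) with threshold $\theta$ on each of the at most four possible extensions of $w_j$. It returns the first listed string that is consistent with $w_j$, and $\bot$ if there is none. The event $\{D=\bot\}$ is determined by $(A,r)$. On this event $r$ was not listed, so $|\widehat H_{w^+}(r)|<\theta$. Integrating (2) proves the claim.

For early $j$, consider the algorithm that receives $F(r)$, draws $A$, and runs (GL) on both values of $A_1r$. It inverts $F$ whenever $|\widehat H_{w^+}(r)|\ge\theta$, so that event has negligible probability. Since $|H|\le4d$, the claim again follows from (2). $\blacksquare$

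### 3.5 A Common Stationary Denoiser

**Theorem 7 (Blindness).** *Suppose one-way functions exist, and let $(\rho_0,\rho_1)$ be the samplable pair of Section 3.3, which is separated as in Lemma 3. For all polynomially bounded $T\ge2$, $S\ge1$ and $1/\varepsilon\ge1$, and all large $n$, there is a single denoiser $f$ of size*
$$S\cdot{\rm poly}(n,T/\varepsilon)$$
*that is $(S,\varepsilon)$-stationary for both $\rho_0$ and $\rho_1$. The polynomial depends only on $F$.*

*Proof.* We boost on the pooled population. Whenever an adapter improves the denoiser on one population, Lemma 6 turns it into an update that does not use the label. The delicate point is size: each application of (GL) multiplies the size of a circuit, so these applications must not be nested.

We build $f$ separately on each window. Fix $j$, let $t$ be uniform on $\mathcal I_j$, and put
$$\theta=\frac{\varepsilon}{2T},\qquad\beta=\frac{\theta}{4d},\qquad\bar{\mathbb E}=\tfrac12(\mathbb E_0+\mathbb E_1).$$
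The lengths of the windows sum to $T$. It therefore suffices to achieve $|\mathbb E_\ell\langle x-f,g\rangle|\le\theta$ for both labels and all adapters of size at most $S$. Let $\Pi$ denote coordinatewise clipping to $[-1,1]$, followed by rounding.

*The iteration.* We maintain a denoiser $f^{(k)}$, an auxiliary denoiser $h^{(k)}$, and circuits $D_1,\dots,D_k$. Initially $f^{(0)}=h^{(0)}=0$. If $f^{(k)}$ meets the requirement, we stop. Otherwise there are a label $\ell$ and a map $g$, which is an adapter of size at most $S$ or its negative, such that
$$\mathbb E_\ell\,\psi>\theta,\qquad\psi=\big\langle x-f^{(k)},\,g(t,y_t,f^{(k)})\big\rangle .$$
Let $\psi^\circ$ be the same expression with $h^{(k)}$ in place of $f^{(k)}$. Apply Lemma 6 to $\psi^\circ$ with accuracy $\theta/2$, and call the resulting circuit $D_{k+1}$.

Define a label estimate $\hat\ell(t,y)$ as follows. Decode $V_{\le j}$ from $y$, and run $D_1,\dots,D_{k+1}$ on the decoded $w_j$. If all of them abstain, set $\hat\ell=\bot$. Otherwise set $\hat\ell=e\oplus\langle\xi,r'\rangle$, where $r'$ is the first string returned. Put
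$$\chi=\mathbf 1_{\{\hat\ell=\ell\}}+\tfrac12\mathbf 1_{\{\hat\ell=\bot\}},$$
where $\ell$ is the constant chosen in this round, and update
$$f^{(k+1)}=\Pi\big(f^{(k)}+\beta\chi\,g(t,y,f^{(k)})\big),\qquad h^{(k+1)}=\Pi\big(h^{(k)}+\tfrac\beta2\,g(t,y,h^{(k)})\big).$$
By induction, $f^{(k)}=h^{(k)}$ on every input on which $D_1,\dots,D_k$ all abstain.

*Size.* The circuit $h^{(k)}$ contains none of the $D_i$, so it has size $kS\cdot{\rm poly}(n)$. Hence $D_{k+1}$ has size $(k+1)S\cdot{\rm poly}(n,T/\varepsilon)$. To evaluate $f^{(k)}$, we decode once, run each $D_i$ once, and perform $k$ updates. Its size is therefore $k^2S\cdot{\rm poly}(n,T/\varepsilon)$.

For $k\le20d^2/\theta^2+1$, all these circuits obey one polynomial size bound. The negligible terms below are thus uniform over these rounds.

*Progress.* By Lemmas 2(ii) and 5, under either population $\hat\ell$ equals the wrong label with negligible probability.

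On $\{\hat\ell=\bot\}$ we have $\psi=\psi^\circ$. Up to a decoding error, this event is the intersection of $\{D_{k+1}(w_j)=\bot\}$ with the event $\mathcal E$ that $D_1,\dots,D_k$ abstain on $w_j$, and $\mathcal E$ is determined by $(A,r)$. Lemma 6 gives
$$\big|(\mathbb E_0-\mathbb E_1)\big[\psi\mathbf 1_{\{\hat\ell=\bot\}}\big]\big|\le\theta/2+\mathrm{negl}.$$
Since $|\psi|\le2d$,
$$\mathbb E_\ell[\chi\psi]=\mathbb E_\ell\psi-\tfrac12\mathbb E_\ell\big[\psi\mathbf 1_{\{\hat\ell=\bot\}}\big]+\mathrm{negl},\qquad \mathbb E_{1-\ell}[\chi\psi]=\tfrac12\mathbb E_{1-\ell}\big[\psi\mathbf 1_{\{\hat\ell=\bot\}}\big]+\mathrm{negl}.$$
Averaging these two identities gives, for large $n$,
$$\bar{\mathbb E}[\chi\psi]\ge\frac\theta2-\frac\theta8-|\mathrm{negl}|\ge\frac\theta4 .$$
Clipping does not increase the distance to $x$, so
$$\bar{\mathbb E}|x-f^{(k+1)}|^2\le\bar{\mathbb E}|x-f^{(k)}|^2-\frac{\beta\theta}2+\beta^2d+\mathrm{negl}\le\bar{\mathbb E}|x-f^{(k)}|^2-\frac{\theta^2}{20d}.$$
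The pooled error starts at $d$ and is non-negative. The iteration therefore stops after at most $20d^2/\theta^2$ rounds. Combining the $m+1$ windows completes the proof. $\blacksquare$

Stationarity is linear in the population, so $f$ is also stationary for every mixture of $\rho_0$ and $\rho_1$. This includes contamination alternatives such as $0.9\rho_0+0.1\rho_1$.

The discreteness of the pair is inessential. Moving each coordinate inwards by an independent uniform amount of at most $2^{-n}$ gives populations with densities and changes the stationarity integrals negligibly.

### 3.6 Power without One-Way Functions

**Theorem 8 (Power).** *Suppose one-way functions do not exist. For every samplable pair, every polynomially bounded $T\ge1$ and every $a>0$, there is a constant $c$ such that the following holds for infinitely many $n$.*

*If $\delta=\mathrm{TV}(\zeta^0_T,\zeta^1_T)\ge n^{-a}$, and $f_\ell$ is any $(n^c,n^{-c})$-stationary denoiser for $\rho_\ell$, $\ell\in\{0,1\}$, then*
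$$\mathcal T(f_0,f_1)\ge2\delta^2 .$$
*With $N$ held-out observations per population, the test then has type II error at most $24Rd^2T^2/(N\delta^4)$.*

*Proof.* We first approximate the Bayes denoisers by circuits, then bound the signal, and finally bound the power.

Let $G$ use its random input to draw a uniform label $\ell$, a uniform $t$, a point $x\sim\rho_\ell$ and $y_t$. Its output $O$ consists of $\ell$ and the rounded pair $(\sqrt t,y_t)$.

On the hypercube, $\eta^\ell(t,y)$ is the mean of the law proportional to $\rho_\ell(x)e^{\langle\sqrt t\,y,x\rangle}$. Its Jacobian with respect to $\sqrt t\,y$ is a covariance matrix of norm at most $d$. Hence $\mathbb E[x\mid O]$ is negligibly far from $\eta^\ell(t,y_t)$ in mean square.

By (IL), for infinitely many $n$ we can draw $x'$ from $O$ so that $(x',O)$ is within $\nu$ of $(x,O)$ in total variation. It follows that
$$\mathbb E\big|\mathbb E[x'\mid O]-\mathbb E[x\mid O]\big|^2\le4d\nu .$$
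Average $J$ independent draws of $x'$, condition on the label, and fix the best coins. This gives polynomial-size denoisers $h_\ell$ with
$$\mathcal R_\ell(h_\ell)-\mathcal R_\ell(\eta^\ell)\le T\,(4d\nu+d/J)+\mathrm{negl}.$$
Choose $1/\nu$ and $J$ polynomial, so that this is at most $n^{-2a}/16$. For a sufficiently large $c$, Lemma 1 then gives
$$\mathcal R_\ell(f_\ell)-\mathcal R_\ell(\eta^\ell)\le\delta^2/8 .$$

By (1) and Pinsker's inequality, $\mathrm{TV}(\zeta_T^1,q_{f_1})\le\delta/4$, and so $\mathrm{TV}(\zeta^0_T,q_{f_1})\ge3\delta/4$. A second application gives
$$\mathcal R_0(f_1)-\mathcal R_0(f_0)\ge2(3\delta/4)^2-\delta^2/8=\delta^2 .$$
Exchanging the labels and adding yields $\mathcal T\ge2\delta^2$.

The scores are bounded by $b=2dT$, so the observed statistic has variance at most $2b^2/N$. Given the scores, each permuted statistic has mean zero and variance at most $4b^2/N$. By Chebyshev's inequality, the observed statistic exceeds $\delta^2$ and all $R$ permuted statistics are smaller than $\delta^2$ in absolute value, except with probability $(2+4R)b^2/(N\delta^4)$. On this event the $p$-value is $1/(R+1)\le\kappa$. $\blacksquare$

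Call a samplable pair *blind* if there are a polynomially bounded $T\ge2$ and a constant $a>0$ with two properties. First, $\mathrm{TV}(\zeta_T^0,\zeta^1_T)\ge n^{-a}$ for all large $n$. Second, for every $c$, some polynomial-size denoiser is $(n^c,n^{-c})$-stationary for both populations for all large $n$.

**Corollary 9 (Characterisation).** *The following are equivalent:* **(i)** *one-way functions exist;* **(ii)** *a blind pair exists;* **(iii)** *there is a blind pair whose label a polynomial-size circuit recovers from $y_2$ with exponentially small error.*

*Proof.* Lemma 3 and Theorem 7 give (i) ⇒ (iii), and (iii) ⇒ (ii) is immediate. If (i) fails, Theorem 8 excludes a blind pair, because $\mathcal T(f,f)=0$. $\blacksquare$

## 4 Consequences for Fine-Tuned Models

Theorem 7 supplies one denoiser that suits both populations. We now show that a training rule applied to each population separately is forced to return it.

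Freeze $f$ as a pretrained model, and let $\mathcal G$ be the set of all adapters of size at most $S$, where $S\ge dn$. For each population, draw $N_{\rm tr}$ independent triples $(x_i,t_i,z_i)$ and minimise
$$\frac T{2N_{\rm tr}}\sum_{i=1}^{N_{\rm tr}}\Big|x_i-f-\sum_{g\in\mathcal G}\alpha_g\,g\Big|^2+\lambda\|\alpha\|_1\tag{3}$$
over $\alpha\in\mathbb R^{\mathcal G}$, with the fields evaluated at $(t_i,\sqrt{t_i}\,x_i+z_i)$. This model class contains every denoiser of size at most $S-Cdn$.

**Corollary 10 (Fine-tuning has no power).** *Suppose one-way functions exist. Let $S$ and $1/\lambda$ be polynomially bounded, and take the pair and the denoiser $f$ of Theorem 7 with $\varepsilon=\lambda/2$. There is an absolute constant $C'$ such that, if $n$ is large and*
$$N_{\rm tr}\ge C'd^2T^2\lambda^{-2}S\log S,$$
*then with probability at least $1-2^{-n}$ the unique minimiser of (3) is $\alpha=0$ for both populations. The test therefore rejects with probability at most $2^{-n}$, for any number of held-out observations.*

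*Proof.* Put $\hat c_g=\frac T{N_{\rm tr}}\sum_i\langle x_i-f,g\rangle$. Stationarity gives $|\mathbb E\hat c_g|\le\lambda/2$. By Hoeffding's inequality, $\hat c_g$ deviates from its mean by $\lambda/2$ or more with probability at most
$$2\exp\big(-N_{\rm tr}\lambda^2/(32d^2T^2)\big).$$
There are $2^{O(S\log S)}$ adapters, so with the stated probability $\max_g|\hat c_g|<\lambda$ for both populations.

On this event, the value of (3) at any $\alpha\ne0$ exceeds its value at zero by at least $\lambda\|\alpha\|_1-\sum_g\alpha_g\hat c_g>0$. The two fitted models coincide, every score is zero, and the $p$-value is one. $\blacksquare$

Once the fitted models coincide, changing the path weights or the truncation at test time cannot help, and neither can comparing the induced velocities or flow maps. Classification by comparing class-conditional denoising errors (Li et al., 2023) also performs at chance.

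The failure is not caused by fitting the two populations separately. Let $q$ be any law with full support on $\{\pm1\}^d$, and let $\mathcal G$ now be a finite set of functions into $[-1,1]$. For each population, let $h_\ell=\sum_g\alpha^\ell_gg$ maximise the penalised log-likelihood
$$\mathbb E_\ell h-\log\mathbb E_qe^h-\lambda\|\alpha\|_1,\qquad\lambda>0 .$$
A maximiser exists because the first two terms together are at most $\mathrm{KL}(\rho_\ell\|q)<\infty$. The following is a short consequence of the optimality conditions for regularised maximum entropy (Dudík et al., 2007).

**Proposition 11 (Likelihood retains the signal).** *For any two populations on $\{\pm1\}^d$, with $\Delta=\max_{g\in\mathcal G}|\mathbb E_0g-\mathbb E_1g|$,*
$$\mathbb E_0[h_0-h_1]-\mathbb E_1[h_0-h_1]\ge(\Delta-2\lambda)_+^2 .$$

*Proof.* Let $q_\ell\propto e^{h_\ell}q$. Optimality gives $|\mathbb E_\ell g-\mathbb E_{q_\ell}g|\le\lambda$ for all $g\in\mathcal G$, and $\mathbb E_\ell h_\ell-\mathbb E_{q_\ell}h_\ell=\lambda\|\alpha^\ell\|_1$. Hence
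$$\mathbb E_0[h_0-h_1]\ge\mathbb E_{q_0}[h_0-h_1]+\lambda\|\alpha^0\|_1-\lambda\|\alpha^1\|_1 .$$
Adding the same inequality with the labels exchanged cancels the penalties and leaves
$$\mathrm{KL}(q_0\|q_1)+\mathrm{KL}(q_1\|q_0)\ge4\,\mathrm{TV}(q_0,q_1)^2 .$$
Finally, $2\,\mathrm{TV}(q_0,q_1)\ge\Delta-2\lambda$. $\blacksquare$

For the pair of Theorem 7, take $\mathcal G$ to be the circuits of size $S$, with $S$ at least the size of the classifier. Then $\Delta=2-o(1)$. Likelihood-based fine-tuning thus has a constant population signal for any pretrained law $q$ of full support and any $\lambda\le\frac12$, whereas the denoising statistic of Corollary 10 is zero.

## 5 Related Work

**Two-sample tests from generative paths:** The test studied here, its population characterisation and its consistency under accurate fields are due to English et al. (2026a). Our results do not contradict that consistency theorem. They show that its accuracy assumption cannot be replaced by optimality against networks of a given polynomial size, unless one-way functions do not exist. English et al. (2026b) obtain minimax rates for a path-based test that learns no fields, and Wang et al. (2026) learn a single velocity witness from both samples. Our negative results do not apply to either method.

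**Blindness of score matching:** At a fixed low noise level, scores are insensitive to the weights of well-separated components (Wenliang and Kanagawa, 2020; Koehler et al., 2023). That phenomenon is statistical, and the Jeffreys identity shows that it disappears when the whole path is used. The blindness of Theorem 7 persists along the whole path, although the Bayes denoisers have signal at least $n$.

**Hardness of denoising:** Song (2024) gives cryptographic evidence that scores are hard to estimate, and Gupta et al. (2024) show that posterior sampling is intractable if one-way functions exist. Montanari and Vu (2025) show, under conjectured information–computation gaps, that nearly optimal efficient drifts can sample incorrectly. Mazor et al. (2026) use one-way functions to obtain efficiently compressible distributions that are far from every efficient autoregressive model. These results concern the failure to model one distribution. Theorem 7 needs a different property, that one efficient denoiser is simultaneously competitive for two easily distinguished distributions. Corollary 9 identifies the exact assumption under which this can happen.

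**Asymmetry of efficient information:** One-way functions make usable information asymmetric (Xu et al., 2020), and they characterise the average-case failure of symmetry of information for time-bounded Kolmogorov complexity (Hirahara et al., 2023). Our theorem is in this spirit. It concerns a single bit, however, and Proposition 11 shows that this bit remains useful for density estimation.

**Techniques:** Hiding a bit with a random inner product is due to Goldreich and Levin (1989), and hashing a preimage to make it unique follows Håstad et al. (1999). Lemma 2 combines the polar wiretap construction of Mahdavifar and Vardy (2011) with the amplification of Sahai and Vadhan (2003). The potential argument in Theorem 7 is that of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The new steps are the locality of the denoising residual, the resulting recover-or-ignore lemma, and the iteration that shares one denoiser between the populations without nesting list decoders.

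## 6 Discussion and Limitations

The Jeffreys identity says that all evidence about the population is expressed somewhere along the noise path as a difference of denoisers. We have shown that its natural computational counterpart fails exactly when one-way functions exist. If they do, a general power guarantee for path-based tests must use more than the quality of the denoisers relative to a fixed polynomial size.

**Scope of the negative result:** The common denoiser is larger than the networks it competes with, by a polynomial factor. We do not prove that exact risk minimisers over all circuits of one given size coincide, or that every training algorithm fails. Corollary 10 concerns a particular pretrained model and a regularised objective. The construction is non-uniform and cryptographic, and we make no claim that natural images contain such pairs.

**Scope of the positive results:** Theorem 8 holds for infinitely many $n$, as is usual when one-way functions are assumed not to exist, and it uses the path from $t=0$. It does not bound the cost of training. Proposition 11 is a population statement and likewise ignores the cost of optimisation.

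**Choice of test:** The populations in our example are separated by a small classifier. Combining a path-based test with a classifier test by a Bonferroni correction therefore covers this blind spot, provided the classifier is found. It would be valuable to know whether blindness also occurs in natural planted models, where efficient recovery is believed to set in abruptly.

## References

- M. Albergo, N. Boffi and E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. *JMLR* 26, 2025.
- E. Arıkan. Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory* 55, 2009.
- M. Dudík, S. Phillips and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR* 8, 2007.
- E. English, W.-C. Lai, Y. Yang, K. Fukumizu, T. Suzuki and C. Lippert. Two-sample testing via path-based inference. arXiv:2610.05684, 2026a.
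- E. English, K. Fukumizu and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026b.
- O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.
- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
- V. Guruswami and P. Xia. Polar codes: speed of polarization and polynomial gap to capacity. *IEEE Trans. Inf. Theory* 61, 2015.
- J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- S. Hirahara, R. Ilango, Z. Lu, M. Nanashima and I. Oliveira. A duality between one-way functions and average-case symmetry of information. *STOC*, 2023.
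- R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.
- F. Koehler, A. Heckett and A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. *ICLR*, 2023.
- A. Li, M. Prabhudesai, S. Duggal, E. Brown and D. Pathak. Your diffusion model is secretly a zero-shot classifier. arXiv:2303.16203, 2023.
- H. Mahdavifar and A. Vardy. Achieving the secrecy capacity of wiretap channels using polar codes. *IEEE Trans. Inf. Theory* 57, 2011.
- N. Mazor, A. Morgan and R. Pass. Language modeling is monotone compression. arXiv:2610.11031, 2026.
- A. Montanari and V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.
- A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM* 50, 2003.
- M. J. Song. Cryptographic hardness of score estimation. arXiv:2404.03272, 2024.
- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
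- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56, 2010.
- Y. Wang, L. Wang, S. Liu and T. Suzuki. Zero-flow two-sample tests. arXiv:2607.21542, 2026.
- L. K. Wenliang and H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
- Y. Xu, S. Zhao, J. Song, R. Stewart and S. Ermon. A theory of usable information under computational constraints. *ICLR*, 2020.
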